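# Erdős–Rényi graphs without a leaf removal core

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy leaf removal reduces a graph to a core and selects a set of roots. Its mean-field theory has, at every mean degree, a branch on which the core vanishes. We ask whether this branch describes the graphs whose core really is empty. For the Erdős–Rényi graph $G(N,c/N)$ with independent edges, we derive the exact joint law of the core size and the number of roots. For fixed $c>e$ we find in closed form the exponential rate of the probability of an empty core, which vanishes like $(c-e)^{5/2}$. We also find the root fraction conditioned on this event, which lies strictly below the mean-field branch. At $c=e$ the probability is asymptotic to a constant times $N^{-7/30}$. This determines, for independent edges, an exponent that Bauer and Golinelli estimated numerically. We obtain the scaling functions in two windows, one of width $N^{-2/5}$ around $e$ and one of width $N^{-1/3}$ below $e$.

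## I. Introduction

Some hard optimization problems on sparse graphs yield to a local simplification. The standard example is the minimum vertex cover problem and the greedy leaf removal (GLR) procedure of Karp and Sipser [1]. The procedure repeatedly deletes a vertex of degree one together with its neighbor, called a root. If no edge survives, the roots form a minimum vertex cover. Otherwise the surviving edges form the core. In $G(N,c/N)$ the core has $o(N)$ vertices for $c\le e$, and a positive fraction of all vertices for $c>e$ [1–3].

Zhao and Zhou [4] studied the core and the roots together. They observed that the cavity equations have, for every $c$, a branch with zero core fraction. The root fraction on this branch is

$$x(c)=1-\frac{2W+W^2}{2c},\qquad We^W=c, \tag{1}$$

which is the replica symmetric estimate of the minimum vertex cover [5]. They call it the trivial core solution, and they raise the question of its physical meaning where it is unstable. A literal reading is that it describes the rare graphs that have no core. This leads to our question. What is the probability $P_N(c)$ that $G(N,c/N)$ has an empty core, and how many roots does the graph then have?

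For $c<e$ the answer is known. The core consists of a Poisson number of cycles [2], so $P_N(c)$ has a positive limit and the conditioned root fraction is $x(c)$. At $c=e$ the typical core has order $N^{\omega}$ vertices with $\omega=3/5$. This was proved by Budzinski and Contat [7], following their work with Curien [6]. Their theorem implies $P_N(e)\to0$ but gives no rate. Bauer and Golinelli [3] simulated graphs with a fixed number of edges and found a decay $N^{-\eta}$ with $\eta=0.25(1)$. Two scaling hypotheses led them to $\eta=\omega(1-\omega)$, which would give $6/25$. We know of no earlier determination of $\eta$, or of the decay rate for $c>e$.

Our results, all for graphs with independent edges, are the following.

1. We give an exact formula, at every $N$, for the joint law of the core size and the number of roots.
2. For fixed $c>e$ we compute the exponential rate of $P_N(c)$ and the conditioned root fraction. The literal reading of equation (1) fails for every such $c$.
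3. We prove $\eta=7/30$, and give the prefactor and two scaling functions.

Several tools are borrowed. The deformed exponential function enters the enumeration of acyclic digraphs [8]. Its Airy asymptotics were developed for random digraphs in [9], and a related enumeration of 2-SAT formulas is in [10]. Our vertex partition is a case of the Gallai–Edmonds decomposition [11], used for trees in [12]. Our integration domain is a Pitman–Stanley polytope [13].

Section II fixes the notation. Section III derives the exact formula and a representation by a Poisson process. Section IV proves the asymptotic results, and Section V concludes. Two lemmas are proved in the appendices.

## II. Model

In $G(N,p)$, each pair of the $N$ labeled vertices is joined independently with probability $p=c/N$. We write

$$q=1-p=e^{-1/L},\qquad\text{so that}\qquad \frac1p=L+\frac12+O(1/L).$$

A leaf is a vertex of degree one. A GLR step deletes a leaf and its neighbor. When no leaf is left, the graph consists of $z$ isolated vertices and a core with $v$ vertices, all of degree at least two. If $r$ roots were deleted, then

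$$N=v+2r+z.$$

The core, $r$ and $z$ do not depend on the order of the steps [3]. A graph is *coreless* if $v=0$. In that case $r$ is the size of both a minimum vertex cover and a maximum matching.

The deformed exponential is

$$\phi_q(t)=\sum_{m\ge0}q^{\binom m2}\frac{(-t)^m}{m!},\qquad \phi_q'(t)=-\phi_q(qt).$$

We put $\phi(t)=\phi_q(t)$ and $\psi(t)=\phi_{q^2}(t/2)$. Let $\Delta_k$ be the set of vectors with $u_1\ge\dots\ge u_k\ge0$ and $u_j\le q^{j-1}$ for all $j$. Define

$$J_{k,z}=q^{-\binom k2}\int_{\Delta_k}\Big(1-p\sum_j u_j\Big)^z du,\qquad J_z(t)=\sum_{k\ge0}J_{k,z}t^k, \tag{2}$$

with $J_{0,z}=1$. The integrand is positive on $\Delta_k$. Coefficients with a negative index are zero, and $\binom x2$ means $x(x-1)/2$ for every real $x$.

## III. Theory

### A. The joint law of core and roots

Let $\pi_{v,l}$ be the probability that $G(v,p)$ has $l$ edges and no vertex of degree below two, with $\pi_{0,0}=1$.

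**Theorem 1.** *Let $0<p<1$ and $N=v+2r+z$. The probability that $G(N,p)$ has $r$ roots and a core with $v$ vertices and $l$ edges is*

$$\frac{N!\,\pi_{v,l}}{v!\,z!}\;p^r q^{\binom z2+zv+r(z+v)+r(r-1)}\;[t^r]\,\psi(q^{z+v}t)\,J_z(t). \tag{3}$$

*Proof.* Fix $v,l,z$ with $\pi_{v,l}>0$. Weight a graph by a factor $\sigma$ for each isolated vertex, $2\zeta-1$ for each isolated edge, and $\zeta$ for each leaf that is not on an isolated edge. Let $F_r(\zeta,\sigma)$ be the expected weight of $G(v+2r+z,p)$, restricted to the event in the theorem. We want $F_r(1,1)$.

The $\zeta$-derivative of the weight is a sum over all leaves, in which the factor containing the chosen leaf is omitted. This holds also for an isolated edge, which has two leaves and a factor with derivative $2$.

There are $N(N-1)$ choices of the leaf and its root, each with probability $pq^{N-2}$. The graph $G'$ on the other vertices must have the same core and $r-1$ roots. Average over the edges from the root to $G'$.

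- An isolated vertex of $G'$ contributes $q\sigma+p\zeta$.
- A leaf of $G'$ that is not on an isolated edge contributes $q\zeta+p$.
- An isolated edge of $G'$ contributes $q^2(2\zeta-1)+2pq\zeta+p^2=2(q\zeta+p)-1$.

The weights keep their form, so

$$\partial_\zeta F_r(\zeta,\sigma)=N(N-1)pq^{N-2}\,F_{r-1}(q\zeta+p,\;q\sigma+p\zeta).$$

At $\zeta=0$, the only contributing graphs are disjoint unions of a core, $z$ isolated vertices and $r$ isolated edges. Hence

$$F_r(0,\sigma)=\frac{N!\,\pi_{v,l}}{v!\,z!\,r!}\Big(-\frac p2\Big)^r q^{\binom N2-\binom v2-r}\sigma^z .$$

Let $f_r$ be $F_r$ divided by the factor in front of $[t^r]$ in (3). The last two equations become

$$f_r=\sigma^z\,[t^r]\psi(q^{z+v}t)+Tf_{r-1},\qquad (Tf)(\zeta,\sigma)=\int_0^\zeta f(qs+p,\;q\sigma+ps)\,ds,$$

with $f_{-1}=0$. It remains to show that $(T^k\sigma^z)(1,1)=J_{k,z}$.

The left side is an integral over $0\le s_1\le1$ and $0\le s_{i+1}\le qs_i+p$. Its integrand is $\big(1-p\sum_i q^{k-i}(1-s_i)\big)^z$. The substitution $u_{k+1-i}=q^{k-i}(1-s_i)$ gives (2). ∎

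For example, $v=z=0$ and $r=2$ give $3p^2q^4+12p^3q^3+12p^4q^2$. The three terms count two disjoint edges, a path, and a triangle with a pendant edge.

From now on $v=0$. Put

$$C_z(t)=\sum_r C_{r,z}t^r=\psi(q^zt)J_z(t),\qquad \Omega_r=\frac{N!}{z!}\,p^rq^{\binom z2+rz+r(r-1)},$$

where $z=N-2r$ in $\Omega_r$. The probability of being coreless with $r$ roots is $\Omega_rC_{r,z}$. In particular $C_{r,z}\ge0$.

### B. A positive factorization

**Lemma 1.** *We have $J_0=1/\phi$ and $C_0=\psi/\phi$. For each $z$ there is a series $H_z(t)=\sum_i H_{i,z}t^i$ with nonnegative coefficients such that*

$$C_z(t)=H_z(t)\,C_0(q^zt),\qquad J_z(t)=H_z(t)/\phi(q^zt). \tag{4}$$

*Proof.* The series $g(\zeta)=\sum_kt^k(T^k1)(\zeta)$ is the unique formal solution of $g'(\zeta)=tg(q\zeta+p)$ with $g(0)=1$. The function $\phi(t(1-\zeta))/\phi(t)$ solves this equation. Setting $\zeta=1$ gives $J_0=1/\phi$, and so $C_0=\psi/\phi$.

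Call a vertex partition $(U,S,D)$ *admissible* if:

- all neighbors of $U$ lie in $S$;
- every nonempty $X\subseteq S$ has more than $|X|$ neighbors in $U$;
- the induced graph $G[D]$ has a perfect matching.

A graph has at most one admissible partition. Indeed, Hall's theorem matches $S$ into $U$ while avoiding any prescribed vertex of $U$. Every matching misses at least $|U|-|S|$ vertices of $U$. So $U$ is the set of vertices missed by some maximum matching, and $S$ is its neighborhood.

Every coreless graph has an admissible partition. Start with the final isolated vertices in $U$, and undo the GLR steps. If the restored root has a neighbor in the current $U$, put the root in $S$ and its leaf in $U$. Otherwise put both in $D$.

Now take any graph with an admissible partition. No vertex of $S$ is a leaf. A GLR step therefore removes either a leaf in $U$ with its root in $S$, or a matched pair in $D$. Both steps preserve admissibility. If $G$ is coreless, it follows that $G[D]$ and the bipartite graph between $U$ and $S$ are both coreless, and that $z=|U|-|S|$. Conversely, if these two graphs are coreless, we can first remove all of $S$ using leaves in $U$, and then reduce $G[D]$.

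Let $\varpi_{i,z}$ be the probability that the random bipartite graph with $|S|=i$ and $|U|=i+z$ is coreless and satisfies the second condition. Summing over partitions with $|D|=2m$ gives

$$\Omega_rC_{r,z}=\sum_{i+m=r}\frac{N!}{(i+z)!\,i!}\;q^{\binom{i+z}2+2m(i+z)}\,\varpi_{i,z}\;p^mq^{m(m-1)}C_{m,0}.$$

After division by $\Omega_r$ this is the first identity in (4), with

$$H_{i,z}=\frac{z!\,\varpi_{i,z}}{(i+z)!\,i!\,p^i\,q^{\binom i2}}.$$

The second identity follows on dividing by $\psi(q^zt)$. ∎

### C. Estimates for the deformed exponential

It is classical that $\phi(t)=\prod_j(1-t/t_j)$ with $0<t_1\le t_2\le\cdots$ [15]. Write $1/\phi=\sum d_mt^m$ and $1/\psi=\sum\tilde d_mt^m$. Both sequences are convolutions of geometric sequences, so they are positive and log-concave. Define

$$\Gamma(s)=\frac{s^2}2-s\ln s\quad(0\le s\le1),\qquad \Gamma(s)=\frac12\quad(s\ge1).$$

**Lemma 2.** *The following hold as $L\to\infty$.*

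*(a) We have $t_2=(L/e)(1+O(L^{-2/3}))$, and $C_{r+1,z}\ge q^zC_{r,z}/t_2$ for all $r,z$.*

*(b) Let $t=(L/e)\exp(-sL^{-2/3})$. Uniformly for $s$ in compact subsets of $[-1,\infty)$, the series $1/\psi$ converges at $t$ and*

$$\psi(t)\sim\sqrt{2\pi}\,(2L)^{1/6}\,e^{-L/4-1/2+sL^{1/3}/2}\,\mathrm{Ai}(2^{-1/3}s).$$

*(c) Let $t=L/e$. Uniformly for $0\le m=O(L)$,*

$$d_mt^m=e^{L\Gamma(m/L)+o(L)},\qquad \tilde d_mt^m=e^{L\Gamma(2m/L)/2+o(L)},\qquad C_{m,0}t^m\ge e^{L[\Gamma(2m/L)-1/4]-o(L)}.$$

The proof is in Appendix A.

### D. A Poisson representation

The sum in (3) alternates, whereas the integrals $J_{k,z}$ are positive. We therefore estimate $J$ first and recover $C$ afterwards. For $t>0$ and integers $j,M$, put

$$Q(j)=\sum_r\Omega_r(tq^{-z})^jC_{r+j,z},\qquad K_r(M)=\Omega_r(tq^{-z})^MJ_{r+M,z},\qquad K(M)=\sum_rK_r(M).$$

Here $r$ runs over all integers $r\le N/2$, and $z=N-2r$. The identity $J_z(t)=C_z(t)/\psi(q^zt)$ and Lemma 2(a) give

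$$Q(0)=P_N(c),\qquad K(M)=\sum_m\tilde d_mt^m\,Q(M-m),\qquad Q(j+1)\ge\frac t{t_2}Q(j). \tag{5}$$

Choose $\theta>0$ and a real number $y$, and set

$$\mu=q^{-y},\qquad \rho(s)=\theta\exp(-s-e^{-s}).$$

Let $\Pi=\{\tau_1<\tau_2<\cdots\}$ be a Poisson process on $[0,\infty)$ with intensity $\rho((\tau-y)/L)/(pL)$. The points $u_j=\mu q^{\tau_j}$ then form a Poisson process on $(0,\mu)$ with intensity $\theta e^{-u}/p$. Define

$$\mathcal E=\{\tau_j\ge j-1\text{ for all }j\},\qquad Y=\frac\mu p-\sum_ju_j,\qquad \mathrm{Po}(Y,z)=e^{-Y}\frac{Y^z}{z!},$$

with $\mathrm{Po}(Y,z)=0$ for $z<0$. For $k=r+M\ge0$ we have the exact identity

$$K_r(M)=N!\,p^N(pt)^Me^{(\mu+\theta-\theta e^{-\mu})/p}\,\theta^{-k}\mu^{-k-z}q^{\binom{N-k}2-M^2}\;\mathbb E\big[\mathrm{Po}(Y,z);\,\mathcal E,\,|\Pi|=k\big]. \tag{6}$$

To see this, rescale the variables in (2) by $\mu$:

$$\frac{J_{k,z}}{z!}=q^{-\binom k2}\mu^{-k-z}p^ze^{\mu/p}\int_{\mu\Delta_k}e^{-\sum u_j}\,\mathrm{Po}(Y,z)\,du .$$

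On $\{|\Pi|=k\}$, the ordered points have density $e^{-\theta(1-e^{-\mu})/p}(\theta/p)^ke^{-\sum u_j}$, and $\mathcal E$ says that they lie in $\mu\Delta_k$. The powers of $q$ combine by

$$\binom z2+rz+r(r-1)-\binom k2-zM=\binom{N-k}2-M^2 .$$

Near the threshold we need sharp asymptotics for $\mathbb P(\mathcal E)$. Let $B_s$ be a standard Brownian motion.

**Lemma 3.** *Consider Poisson processes on $[0,\infty)$ with intensities $\varrho_\ell$, where $\ell\to\infty$. Suppose that $\ell(1-\varrho_\ell(\ell^2s))$ converges locally uniformly to a continuous function $f(s)$. Suppose also that $\varrho_\ell(\tau)\le1-\gamma/\ell$ for $\tau\ge s_0\ell^2$, with fixed $\gamma,s_0>0$. Then the limit*

$$h[f]=\lim_{x\downarrow0}\frac1{2x}\,\mathbb P\Big(x+B_s+\int_0^sf>0\ \text{ for all }s>0\Big)$$

*exists in $(0,\infty)$, and $\mathbb P(\mathcal E)\sim e\,h[f]/\ell$.*

The proof is in Appendix B.

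## IV. Results

### A. Above the threshold

For $c>e$, define $a\in(0,1)$ and $b>0$ by

$$c=a+2b+\frac{e^a-1}a,\qquad b=-\ln a. \tag{7}$$

With $E=(e^a-1)/a$, we have $dc/da=-(1-a)(1+E)/a<0$. Thus $c$ decreases from $\infty$ to $e$ on $(0,1)$, and $a$ is unique.

**Theorem 2.** *Fix $c>e$. Then*

$$-\frac1N\ln P_N(c)\;\longrightarrow\; I(c)=a+b-\ln c+\frac{1+2b-4ab-2b^2-a^2}{2c}.$$

*Conditionally on an empty core, the fraction of roots converges in probability to*

$$w_*(c)=1-\frac{a+b+1/2}{c}.$$

*We have $w_*(c)<x(c)$ for every $c>e$. As $\delta=c/e-1\downarrow0$,*

$$I(c)\sim\frac{(2\delta)^{5/2}}{15e},\qquad x(c)-w_*(c)\sim\frac{(2\delta)^{3/2}}{3e^2}.$$

For instance, $a=1/2$ gives $c\approx3.184$, $I\approx0.0020$ and $w_*\approx0.468$, while $x\approx0.477$.

*Proof.* In (6) take $t=L/e$, $y=0$ and $\theta=e^{a+b}$. Then $\rho$ decreases on $[0,\infty)$ and $\rho(b)=1$. Put

$$\bar\rho=\min(\rho,1),\qquad \Lambda=\int_0^b(\rho-1-\ln\rho)\,ds,\qquad \kappa_*=c-\ln\theta .$$

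Direct integration and (7) give

$$\int_0^\infty\bar\rho\,ds=b+E=\kappa_*,\qquad 0<1-\int_0^\infty e^{-s}\bar\rho\,ds=a+1-E=c+1-2\kappa_*. \tag{8}$$

*Step 1: the upper bound.* Fix $\varepsilon\ge0$, and let $M_\varepsilon=\lfloor(\frac12+\varepsilon)L\rfloor$ and $\kappa=k/L$. The logarithm of the factor in front of the expectation in (6), divided by $L$, is

$$c\ln c-c+\tfrac34+\varepsilon^2+\theta(1-1/e)-\kappa\ln\theta-\tfrac12(c-\kappa)^2+o(1),$$

uniformly in $r$. We have

$$\theta(1-1/e)=\int_0^\infty\rho=\Lambda+\kappa_*+\int_0^b\ln\rho,\qquad \int_0^b\ln\rho=b\ln\theta-\frac{b^2}2-1+a.$$

After completing the square, the expression becomes

$$-cI+\Lambda+\tfrac14+\varepsilon^2-\tfrac12(\kappa-\kappa_*)^2+o(1). \tag{9}$$

The function $g=(\ln\rho)_+$ is nonincreasing. On $\mathcal E$ we therefore have $\sum_jg(\tau_j/L)\le L\int g+O(1)$. Markov's inequality gives

$$\mathbb P(\mathcal E)\le e^{L\int g+O(1)}\;\mathbb E\,e^{-\sum_jg(\tau_j/L)}=e^{-L\Lambda+O(1)}.$$

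Since $\mathrm{Po}\le1$, it follows that

$$K_r(M_\varepsilon)\le\exp\Big\{L\big[-cI+\tfrac14+\varepsilon^2-\tfrac12(\kappa-\kappa_*)^2\big]+o(L)\Big\}. \tag{10}$$

Now $\Omega_rC_{r,z}\,\tilde d_Mt^M\le K_r(M)$. Taking $M=M_0$ and using Lemma 2(c), we obtain

$$\Omega_rC_{r,z}\le\exp\Big\{L\big[-cI-\tfrac12\big(r/L+\tfrac12-\kappa_*\big)^2\big]+o(L)\Big\}. \tag{11}$$

*Step 2: a lower bound on $K(M_0)$.* Change the intensity of $\Pi$ to $(1-\gamma)\bar\rho(\tau/L)$, with $\gamma>0$ small. The new intensity is at most $1-\gamma$. So $\mathcal E$ now has probability at least $\gamma$, by the ballot theorem (17) with $T\to\infty$.

Under the new law, $|\Pi|/L$, $Y/L$ and the log-likelihood ratio divided by $L$ converge in probability, since their variances are $O(1/L)$. As $\gamma\downarrow0$, their limits tend to $\kappa_*$, $c+1-2\kappa_*$ and $\Lambda$, by (8). The limit of $z/L=(N+2M_0-2|\Pi|)/L$ also tends to $c+1-2\kappa_*$. Hence the exponential cost of $\mathrm{Po}(Y,z)$ vanishes with $\gamma$. Equations (6) and (9) give

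$$K(M_0)\ge e^{L(-cI+1/4)-o(L)}. \tag{12}$$

*Step 3: the lower bound on $P_N$.* Put $\mathcal H(j)=\sum_r\Omega_r(q^z/t)^jH_{r-j,z}\ge0$. By Lemma 1,

$$P_N(c)=\sum_j\mathcal H(j)\,C_{j,0}t^j,\qquad K(M)=\sum_j\mathcal H(j)\,d_{j+M}t^{j+M}.$$

Choose $j$ giving the largest of the $O(L)$ terms of $K(M_0)$. Pass to a subsequence on which $j/L\to s\ge-1/2$. By (12) and Lemma 2(c),

$$\mathcal H(j)\ge e^{L[-cI+1/4-\Gamma(s+1/2)]-o(L)}.$$

Insert this term in $K(M_\varepsilon)$ and compare with (10). For every $\varepsilon>0$ we get

$$\Gamma(s+\tfrac12+\varepsilon)-\Gamma(s+\tfrac12)\le\varepsilon^2 .$$

The right derivative of $\Gamma$ is positive on $[0,1)$, so $s\ge1/2$. Then $\mathcal H(j)\ge e^{L(-cI-1/4)-o(L)}$, and Lemma 2(c) gives $C_{j,0}t^j\ge e^{L/4-o(L)}$. Therefore $P_N(c)\ge e^{-cIL-o(L)}$. Together with (11) and $N\sim cL$, this proves both limits.

*Step 4: comparison with the trivial core solution.* At $c=e$, the functions $I$, $\ln(\theta/c)$ and $x-w_*$ all vanish. Differentiating with the help of (7) gives

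$$\frac{d\ln\theta}{dc}=\frac1{1+E},\qquad \frac{d(cI)}{dc}=\ln\frac\theta c,\qquad \frac d{dc}\big[c(x-w_*)\big]=\frac1{1+E}-e^{-W}.$$

The last derivative is positive for $c>e$, because $E<e-1$ and $W>1$. As $\delta\downarrow0$ we have $1-a\sim\sqrt{2\delta}$, and so $1/(1+E)-1/e\sim\sqrt{2\delta}/e^2$. Both $1/c$ and $e^{-W}$ equal $1/e+O(\delta)$. Integration gives the two expansions. ∎

### B. At the threshold

Define

$$h(\lambda)=\lim_{x\downarrow0}\frac1{2x}\,\mathbb P\Big(x+B_s+\frac{s^3}6-\lambda s>0\ \text{ for all }s>0\Big).$$

By Lemma 3, this is finite and positive for every real $\lambda$.

**Theorem 3.** *Let $\nu=N/e$ and $A=2^{1/6}\sqrt\pi\,e^{3/4}$.*

*(i) If $c=e(1+\lambda\nu^{-2/5})$ with fixed real $\lambda$, then*

$$P_N(c)\sim A\,\mathrm{Ai}(0)\,h(\lambda)\;\nu^{-7/30}.$$

*(ii) If $c=e(1-\lambda\nu^{-1/3})$ with fixed $\lambda>0$, then*

$$P_N(c)\sim A\,\lambda\,e^{\lambda^3/6}\,\mathrm{Ai}(2^{-4/3}\lambda^2)\;\nu^{-1/6}.$$

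The exponent in (i) arises as $2/5-1/6$. The first part comes from the event $\mathcal E$ and the second from $\psi$. At $\lambda=0$, time inversion turns the cubic curve into a multiple of the curve $t^{-2}$ that governs the typical core in [6,7].

There is an independent check on $A$. For fixed $c<e$, the cycle counts of [2] give $P_N(c)\to\sqrt{1-W}\,e^{W/2+W^2/4}$. As $c\uparrow e$ this behaves like $e^{3/4}\sqrt{(1-c/e)/2}$. The formula in (ii) has the same behavior as $\lambda\to\infty$.

*Proof.* Write $c=e(1+\delta)$. In both cases $\delta=O(L^{-1/3})$ and $L\sim\nu$. Take any sequence of integers $M=L/2+O(L^{2/3})$. In (6) choose

$$\theta=c,\qquad y=M-L/2,\qquad t=(L/e)\,e^{-\delta^2/2}.$$

*Step 1: the deterministic factor.* Let $k=|\Pi|$, $X=N-k+y$ and $X_0=L\ln c+1/2$. Then $z=2X-N+L$, and

$$c^{-k}\mu^{-k-z}q^{\binom{N-k}2-M^2}=c^{-N-y}\,q^{y(y+1)/2-L^2/4}\,e^{X_0^2/2L}\,e^{-(X-X_0)^2/2L}.$$

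Summing (6) over $r$ gives

$$K(M)=Z\;\mathbb E[\Psi;\mathcal E],\qquad \Psi=e^{-(X-X_0)^2/2L}\,\mathrm{Po}(Y,z),$$

where $Z$ collects the deterministic factors. We have $N!\,(p/c)^Ne^{c/p}\sim\sqrt{2\pi eL}$ and $\ln(pt)=-1-\delta^2/2-1/(2L)+O(L^{-2})$. Hence

$$\ln\frac Z{\sqrt{2\pi eL}}=\frac14+L\Big[-\frac14-\frac{\delta^2}4+\frac{(\ln c)^2}2+\Phi(y/L)\Big]+o(1),$$

where

$$\Phi(s)=e^s-ce^{-e^s}-\frac{s^2}2-s\Big(1+\frac{\delta^2}2+\ln c\Big).$$

For $s=O(L^{-1/3})$ we have $\rho(-s)=1+\delta+O(s^2)$, and therefore

$$\Phi'(s)=\rho(-s)-1-\ln\rho(-s)-\delta^2/2=O(1/L).$$

So $L\Phi(y/L)=L\Phi(0)+o(1)=-L\delta+o(1)$. Also $(\ln c)^2/2=1/2+\delta-\delta^3/6+O(\delta^4)$. We conclude that

$$Z\sim\sqrt{2\pi eL}\,\exp\Big(\frac14+\frac L4-\frac{L\delta^2}4-\frac{L\delta^3}6\Big). \tag{13}$$

*Step 2: the expectation.* The intensity of $\Pi$ is at most $1+\delta+O(1/L)$, and it decreases for $\tau\ge y$. For $\tau=o(L)$ it equals

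$$1+\delta-(1+o(1))\frac{(\tau-y)^2}{2L^2}+O(1/L).$$

In case (i), Lemma 3 applies with $\ell=L^{2/5}$ and $f(s)=s^2/2-\lambda$. In case (ii) it applies with $\ell=L^{1/3}$ and $f=\lambda$, for which the survival probability is $1-e^{-2\lambda x}$. Thus $\mathbb P(\mathcal E)\sim b_N$, where

$$b_N=e\,h(\lambda)L^{-2/5}\ \text{ in case (i)},\qquad b_N=e\lambda L^{-1/3}\ \text{ in case (ii)}. \tag{14}$$

Center the pair $(k,\sum u_j)$ and divide it by $\sqrt L$. It converges to a Gaussian pair $(\xi_1,\xi_2)$. The second moments are $e\int_0^1u^ie^{-u}du$ for $i=0,1,2$, that is,

$$\mathbb E\xi_1^2=e-1,\qquad \mathbb E\xi_1\xi_2=e-2,\qquad \mathbb E\xi_2^2=2e-5.$$

The same convergence holds conditionally on $\mathcal E$. To see this, let $T=L^{9/10}$. For $\tau\ge T$, the mean of $\Pi[0,\tau]$ is at most $\tau(1-\gamma L^{-1/5})$ with a fixed $\gamma>0$. By Chernoff bounds, the following two events have probability smaller than any power of $1/L$:

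- some point $\tau_j>T$ has $\tau_j<j-1$;
- the points in $[0,T]$ contribute more than $L^{0.48}$, in absolute value, to either centered sum.

By (14), both events remain negligible after conditioning. Outside them, $\mathcal E$ is determined by the points before $T$. The Gaussian limit is determined by the points after $T$, which are independent of these.

Next we compute the means. With $s=y/L$,

$$\mathbb EX=L(ce^{-\mu}+s)+O(1),\qquad \mathbb EY=L\big(\mu+c(1+\mu)e^{-\mu}\big)-N+O(1).$$

The $s$-derivatives of the two brackets are $1-\rho(-s)$ and $\mu(1-\rho(-s))$, which are $O(L^{-1/3})$. Evaluating at $s=0$ shows that $\mathbb EX-X_0$ and $\mathbb EY-\mathbb Ez$ are $O(L^{1/3})$, and that $\mathbb Ez\sim(3-e)L$.

The variable $\sqrt L\,\Psi$ is bounded on $\mathcal E$. Indeed, if $|X-X_0|\le L/20$, then $z\ge L/10$ and $\mathrm{Po}(Y,z)\le(2\pi z)^{-1/2}$. Otherwise the first factor of $\Psi$ is exponentially small. Stirling's formula now gives

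$$\sqrt L\;\mathbb E[\Psi\mid\mathcal E]\;\longrightarrow\;\mathbb E\left[e^{-\xi_1^2/2}\,\frac{e^{-(2\xi_1-\xi_2)^2/(2(3-e))}}{\sqrt{2\pi(3-e)}}\right].$$

Add independent Gaussians of variances $1$ and $3-e$ to the coordinates of $(\xi_1,2\xi_1-\xi_2)$. The resulting vector has variances $e$ and $e+2$ and covariance $e$, so its covariance determinant is $2e$. The limit above is $\sqrt{2\pi}$ times its density at the origin, and so equals $(4\pi e)^{-1/2}$.

Combining this with (13) and Lemma 2(b) gives

$$\psi(t)K(M)\sim A_N:=2^{1/6}\sqrt\pi\,e^{-1/4}\,L^{1/6}\,e^{-L\delta^3/6}\,\mathrm{Ai}(2^{-4/3}\delta^2L^{2/3})\;b_N. \tag{15}$$

The number $A_N$ does not depend on $M$, and it is asymptotic to the expression in the theorem. It remains to prove $Q(0)\sim A_N$.

*Step 3: removing the convolution.* Let $m$ be a random integer with law $g_m=\psi(t)\tilde d_mt^m$. By (5) and (15),

$$\mathbb E\,Q(M-m)\sim A_N\qquad\text{whenever }M=L/2+O(L^{2/3}). \tag{16}$$

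Put $\xi_L=(m-L/2)L^{-2/3}$ and $s_*=\lim\delta^2L^{2/3}/2$. Lemma 2(b) gives

$$\mathbb E\,e^{-s\xi_L}\longrightarrow\frac{\mathrm{Ai}(2^{-1/3}s_*)}{\mathrm{Ai}(2^{-1/3}(s_*+s))}\qquad(|s|\le1).$$

So $\xi_L$ converges in law to a variable $\xi$ with this Laplace transform. By analytic continuation, the characteristic function of $\xi$ never vanishes.

Let $F_L(x)=Q(\lfloor xL^{2/3}\rfloor)/A_N$. By (5) and Lemma 2(a), there is a constant $D>0$ such that $e^{DjL^{-2/3}}Q(j)$ is nondecreasing in $j$. Choose $R$ with $\mathbb P(|\xi_L|\le R)\ge0.9$ for large $L$. Applying (16) with $M=\lfloor xL^{2/3}\rfloor+\lceil L/2+RL^{2/3}\rceil$ gives $F_L\le2e^{2DR}$ on each compact set, for large $L$. By Helly's theorem, every subsequence has a further subsequence on which $F_L$ converges to a bounded function $F$ at its continuity points. The function $e^{Dx}F(x)$ is nondecreasing.

We must control the tails in (16). Each of the two neighboring intervals of $[-R,R]$ of the same length has probability at most $0.1$. Since $g_m$ is log-concave, there is a fixed $\gamma>0$ such that

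$$g_{m+1}\le e^{-\gamma L^{-2/3}}g_m\qquad\text{for }m\ge L/2+3RL^{2/3}.$$

Fix $R'>0$. The terms of (16) with $\xi_L\ge3R+R'$ therefore sum to at most

$$e^{-\gamma R'+o(1)}\;\mathbb E\,Q\big(M-\lfloor R'L^{2/3}\rfloor-m\big)=\big(e^{-\gamma R'}+o(1)\big)A_N .$$

The left tail is bounded in the same way. We may thus pass to the limit in (16), and we get $\mathbb EF(x-\xi)=1$ for all but countably many $x$.

Wiener's theorem [16] states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1(\mathbb R)$. Apply it to the density of $\xi$ plus an independent Gaussian. It gives $F=1$ almost everywhere, and monotonicity then gives $F=1$ everywhere. Hence $P_N(c)/A_N=F_L(0)\to1$. ∎

## V. Conclusion

Setting the core fraction to zero in the cavity equations and conditioning the graph on an empty core give the same root fraction for $c<e$. For every $c>e$ they give different fractions. The conditioned graph follows the branch (7), which leaves the trivial core solution with exponent $3/2$. Its probability cost starts with exponent $5/2$.

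At the threshold, the probability of an empty core in $G(N,e/N)$ has exponent $\eta=7/30$. The relation $\eta=\omega(1-\omega)$ therefore fails in this ensemble. The two values, about $0.233$ and $0.24$, would be hard to separate by simulation.

The recursion behind Theorem 1 uses the independence of the edges. We have not treated graphs with a fixed number of edges or with prescribed degrees. For $c>e$, the subexponential factor in $P_N(c)$ also remains to be found.

## Appendix A: Proof of Lemma 2

### 1. A comparison of coefficients

Let $f=-\ln\phi$ and $\tilde f=-2\ln\psi$. The equation $\phi_q'(t)=-\phi_q(qt)$ gives

$$f'(t)=e^{f(t)-f(qt)},\qquad \tilde f'(t)=e^{(\tilde f(t)-\tilde f(q^2t))/2}.$$

Let $\hat f$ solve $\hat f'=e^{t\hat f'/L}$ with $\hat f(0)=0$. Then $t\hat f'/L$ is the tree function evaluated at $t/L$, so $\hat f$ has radius of convergence $L/e$.

All three equations have the form $F'=\exp(\sum_ka_kF_kt^k)$, where $F_k$ are the coefficients of $F$. Their multipliers $a_k$ satisfy

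$$0\le\frac{1-q^{2k}}2\le1-q^k\le\frac kL .$$

Induction on $k$ gives $0\le\tilde f_k\le f_k\le\hat f_k$. In particular, neither $\phi$ nor $\psi$ vanishes in $|t|<L/e$.

The $k$-th coefficient of $\ln C_0=f-\tilde f/2$ is at least

$$\frac{f_k}2\ge\frac{t_1^{-k}+t_2^{-k}}{2k}\ge\frac{t_2^{-k}}k .$$

So $(1-t/t_2)C_0(t)$ has nonnegative coefficients. With (4), this proves the inequality in (a). We also have $C_0^2=e^{f-\tilde f}/\phi$, so each coefficient of $C_0^2$ is at least the corresponding coefficient of $1/\phi$.

### 2. Airy asymptotics

Estimates of this type are proved in [9]. We derive the case we need. Let $t=(L/e)\exp(-sL^{-2/3})$, with $s$ in any compact real set. Put $\epsilon=1/(2L)-sL^{-2/3}$. Termwise Gaussian integration gives

$$\phi(t)=\sqrt{\frac L{2\pi}}\int_{\mathbb R}\exp\big(-Lx^2/2-Le^{\epsilon-1+ix}\big)\,dx .$$

Shifting $x$ to $x-i(1-\epsilon)$ gives

$$\phi(t)=\sqrt{\frac L{2\pi}}\;e^{L[(1-\epsilon)^2/2-1]}\int_{\mathbb R}e^{L[\chi(x)-i\epsilon x]}dx,\qquad \chi(x)=1+ix-\frac{x^2}2-e^{ix}.$$

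Here $\chi(x)=ix^3/6+O(x^4)$, and $\operatorname{Re}\chi(x)=1-x^2/2-\cos x<0$ for real $x\ne0$.

Near the origin, deform the contour to two short segments of fixed length with arguments $5\pi/6$ and $\pi/6$. Join their ends vertically to the real axis. On the segments, $\operatorname{Re}\chi\le-|x|^3/12$. On the vertical pieces $\operatorname{Re}\chi$ decreases upward, since $i\chi'(x)=-x^2/2+O(x^3)$. So everything outside the segments contributes an exponentially small amount.

Rescale $x$ by $(2/L)^{1/3}$. Dominated convergence gives the Airy integral, and

$$\phi(t)=\sqrt{2\pi}\,2^{1/3}L^{1/6}e^{-L/2-1/2+sL^{1/3}}\big(\mathrm{Ai}(2^{1/3}s)+o(1)\big).$$

The function $\mathrm{Ai}$ changes sign at least twice on the negative axis. This gives the upper bound on $t_2$ and completes (a).

Replacing $(L,t,s)$ by $(L/2,\,t/2,\,2^{-2/3}s)$ gives the formula in (b). Since $\mathrm{Ai}>0$ on $[-2,\infty)$, the first zero of $\psi$ lies beyond the stated range of $t$. So the series $1/\psi$ converges there. In the same way, $t_1>L/e$.

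### 3. Growth of the coefficients

Let $t=L/e$. By Lemma 1, $d_m=q^{-\binom m2}\operatorname{vol}\Delta_m$. For $1\le m\le L$ we have $q^{j-1}\ge1-(j-1)/m$. There are $(m+1)^{m-1}$ parking functions of length $m$, so

$$\frac1m\le\frac{(m+1)^{m-1}}{m^m}\le m!\operatorname{vol}\Delta_m\le1 .$$

Stirling's formula gives the estimate for $d_m$ in this range. For $L<m=O(L)$, it follows from $d_{m+1}\ge d_m/t_1$ and $d_mt^m\le1/\phi(t)=e^{L/2+o(L)}$. Replacing $L$ by $L/2$ gives the estimate for $\tilde d_m$.

Finally, $C_0^2$ dominates $1/\phi$ coefficientwise. So for some $i\le m$,

$$C_{i,0}\,C_{2m-i,0}\ge\frac{d_{2m}}{2m+1}.$$

Here $C_{2m-i,0}t^{2m-i}\le C_0(t)=e^{L/4+o(L)}$. By (a), $C_{m,0}t^m\ge e^{-o(L)}C_{i,0}t^i$. These bounds give the last estimate in (c). ∎

## Appendix B: Proof of Lemma 3

Shift the process one unit to the right, and fill $[0,1]$ with an independent Poisson process of intensity one. Let $S(\tau)$ be $\tau$ minus the number of points in $[0,\tau]$. Then

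$$\mathbb P(S\ge0\text{ at all times})=e^{-1}\,\mathbb P(\mathcal E).$$

For a process with constant intensity on $[0,T]$, Takács' ballot theorem [14] states that

$$\mathbb P\big(S\ge0\text{ on }[0,T]\;\big|\;S(T)\big)=\frac{S(T)_+}T. \tag{17}$$

Fix $0<u\le1$ and let $T=u\ell^2$. On $[0,T]$ the intensity lies between $1-D/\ell$ and $1+D/\ell$, where $D$ does not depend on $u$. Replacing it there by these two constants bounds the survival probability from above and below.

For each modified process, $S(\ell^2s)/\ell$ converges on compact time intervals to Brownian motion with drift. The drift is $\pm D$ before time $u$, and $f$ afterwards. A first failure at a large rescaled time has uniformly small probability. This is because the drift is eventually at least $\gamma$, and $e^{-\gamma S/\ell}$ is a supermartingale once the intensity is at most $1-\gamma/\ell$.

The variables $S(T)/\ell$ have bounded second moments. By (17) and the Markov property, the lower and upper limits of $\ell e^{-1}\mathbb P(\mathcal E)$ therefore lie in $[h_u^-,h_u^+]$, where

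$$h_u^\pm=\frac1u\,\mathbb E\big[(B_u\pm Du)_+\;V_u(B_u\pm Du)\big],$$

$$V_u(x)=\mathbb P\Big(x+B_s+\int_u^{u+s}f>0\ \text{ for all }s>0\Big).$$

The same comparison applies to the Brownian motion in the definition of $h[f]$. A Brownian bridge of duration $u$ from $x>0$ to $x'>0$ stays positive with probability $1-e^{-2xx'/u}$. This is at most $2xx'/u$, and is asymptotic to it as $x\downarrow0$. Hence the lower and upper limits in the definition of $h[f]$ also lie in $[h_u^-,h_u^+]$.

Both $h_u^\pm$ are finite and positive, so it remains to show that $h_u^+/h_u^-\to1$ as $u\downarrow0$. The drift $f$ is bounded below, and it is at least $\gamma$ after time $s_0$. Starting from $x\le1$, the motion reaches $1$ before $0$ with probability at least a constant times $x$. It then survives with probability bounded below. So $V_u(x)\ge\mathrm{const}\cdot x$ for $0<x,u\le1$, and $h_u^-$ is bounded away from zero.

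The densities of $B_u+Du$ and $B_u-Du$ at $x$ have ratio $e^{2Dx}$. This ratio tends to one uniformly for $0\le x\le u^{1/3}$. Larger $x$ contribute $o(1)$ to $h_u^\pm$. Therefore $h_u^+/h_u^-\to1$. ∎

## References

[1] R. M. Karp and M. Sipser, Maximum matchings in sparse random graphs, *Proc. 22nd IEEE Symposium on Foundations of Computer Science*, 364 (1981).

[2] J. Aronson, A. Frieze and B. G. Pittel, Maximum matchings in sparse random graphs: Karp–Sipser revisited, *Random Struct. Algorithms* **12**, 111 (1998).

[3] M. Bauer and O. Golinelli, Core percolation in random graphs: a critical phenomena analysis, *Eur. Phys. J. B* **24**, 339 (2001).

[4] J.-H. Zhao and H.-J. Zhou, Two faces of greedy leaf removal procedure on graphs, arXiv:1809.05843.

[5] M. Weigt and A. K. Hartmann, Number of guards needed by a museum: a phase transition in vertex covering of random graphs, *Phys. Rev. Lett.* **84**, 6118 (2000).

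[6] T. Budzinski, A. Contat and N. Curien, The critical Karp–Sipser core of random graphs, arXiv:2212.02463.

[7] T. Budzinski and A. Contat, The critical Karp–Sipser core of Erdős–Rényi random graphs, arXiv:2412.04328.

[8] R. W. Robinson, Counting labeled acyclic digraphs, in *New Directions in the Theory of Graphs* (Academic Press, 1973); R. P. Stanley, Acyclic orientations of graphs, *Discrete Math.* **5**, 171 (1973).

[9] S. Dovgal, É. de Panafieu, D. Ralaivaosaona, V. Rasendrahasina and S. Wagner, The birth of the strong components, arXiv:2009.12127.

[10] S. Dovgal, É. de Panafieu and V. Ravelomanana, Exact enumeration of satisfiable 2-SAT formulae, arXiv:2108.08067.

[11] L. Lovász and M. D. Plummer, *Matching Theory* (North-Holland, 1986).

[12] S. Coulomb and M. Bauer, On vertex covers, matchings and random trees, arXiv:math/0407456.

[13] R. P. Stanley and J. Pitman, A polytope related to empirical distributions, plane trees, parking functions, and the associahedron, *Discrete Comput. Geom.* **27**, 603 (2002).

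[14] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes* (Wiley, 1967).

[15] G. R. Morris, A. Feldstein and E. W. Bowen, The Phragmén–Lindelöf principle and a class of functional differential equations, in *Ordinary Differential Equations*, ed. L. Weiss (Academic Press, 1972).

[16] W. Rudin, *Functional Analysis*, 2nd ed., Chapter 9 (McGraw-Hill, 1991).
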